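# Minimum-energy control under a fixed convex state constraint can be PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-energy control of a linear time-invariant system whose state must stay in a convex set during a bounded time interval. We construct one such problem, with rational data, finitely many convex quadratic constraints and a strictly feasible trajectory, for which computing the optimal state at a given time to $k$ binary digits is PSPACE-complete. The dimension is large but fixed, as are the horizon and all the data. The optimal control is Lipschitz continuous and has a single junction. For the wider class of strictly feasible problems with convex piecewise quadratic constraints, all optimal values are computable in polynomial time if and only if every unary language in PSPACE belongs to P. Both results rest on an exact convexification technique for cascades of singular linear differential equations.

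**Keywords:** convex optimization, optimal control, state constraints, complexity bounds, exact penalty.

## 1 Introduction

This paper concerns the cost of solving a convex optimal control problem to high accuracy. Devolder, Glineur and Nesterov [10] treat linear systems whose state is constrained at finitely many *inspection moments*. The dual problem is then finite-dimensional, and their double smoothing method needs $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations. For a minimum-energy objective, reachability Gramians reduce such a problem to an explicit finite convex program. Hence a cost polynomial in $\ln\frac1\epsilon$ is also attainable.

It is natural to ask whether this remains true when the state is inspected at all times. Polynomial approximations of continuous linear and semidefinite programs converge under Slater-type conditions [2, 3]. Exponential convergence has been observed for state-constrained control when mesh points are placed at the junctions [12]. This suggests that the main obstacle is chattering [20].

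We show that the answer is negative unless P = PSPACE. The hard instance is a single problem with a strongly convex objective, convex quadratic constraints and a Slater point. Its solution does not chatter.

Known hardness results in control typically use a growing dimension, an unbounded horizon or an exact decision question; see [5, 9, 11]. Simulations of Turing machines by polynomial differential equations use curves of unbounded length [7]. The closest result for a fixed problem on a bounded interval is due to Kawamura [16]: a Lipschitz differential equation can have a PSPACE-complete solution. Its right-hand side is a specially constructed polynomial-time computable function. For analytic right-hand sides that are computable in polynomial time, solutions on compact intervals are computable in polynomial time [17, 18]. To our knowledge, no comparable hardness result was known for a fixed, strictly feasible, strongly convex control problem with algebraic data.

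Our main tool is an exact convexification. The absolute value of a quadratic function becomes convex after adding a large multiple of the squared norm, but this addition usually moves the minimizer. We prove that it does not do so for a cascade of linear equations, provided that the amplitude of each level is the square of the preceding amplitude. Exact convex relaxations of a different kind are used in [1].

A cascade has no nonlinear feedback, so it cannot run a Turing machine directly. Restricted feedback is also central in [16]. We use the theorem of Cai and Furst [8], based on Barrington [4], that a finite memory and a clock suffice for polynomial space. The encoding of arithmetic by trigonometric functions goes back to Richardson [19].

Section 2 states the results, and Section 3 gives the upper bound. Cascades are introduced in Section 4 and convexified in Section 5. In Section 6 we compute with them, and in Section 7 we derive the lower bounds. The last section gives an unconditional lower bound for piecewise polynomial controls.

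## 2 Problem formulation and main results

Write $a_+=\max\{a,0\}$. Norms without a subscript are Euclidean. Consider the problem

$$
P^*=\min_{u\in L^2}\Big\{J(u)=\tfrac12\int_{-1}^1\|u(t)\|^2dt:\quad \dot x=Ax+Bu,\ \ x(-1)=x_0,\ \ g(x(t))\le0\ \ \forall t\in[-1,1]\Big\}. \tag{1}
$$

**Assumption 1**

1. *The matrices $A,B$ and the vector $x_0$ are constant and rational.*
2. *The function $g$ is convex. It is a maximum of finitely many functions, each being a quadratic polynomial plus a linear combination of terms $a(x)_+^2$ with $a$ affine. All coefficients are rational.*
3. *Some control $\bar u\in L^2$ has a trajectory with $g(\bar x(t))<0$ for all $t\in[-1,1]$.*

We call such a problem *regular*. We call it *quadratically constrained* if, in addition, $g$ is a maximum of convex quadratic polynomials.

The feasible controls form a nonempty closed convex set. Therefore the optimal control $u^*$ is unique, and

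$$
J(u)-P^*\ge\tfrac12\|u-u^*\|_{L^2}^2\quad\text{for every feasible }u. \tag{2}
$$

For a fixed problem (1), *evaluation* is the following task: given a rational $t\in[-1,1]$ and an integer $k$ in unary, compute $x^*(t)$ within $2^{-k}$. A real number is *computable in polynomial time* if it can be approximated within $2^{-k}$ in time polynomial in $k$.

**Theorem 1**

1. *For every regular problem, evaluation is possible in polynomial space.*
2. *There is a quadratically constrained regular problem such that every language in PSPACE can be decided in polynomial time with one evaluation. Its optimal control is Lipschitz continuous, constant on $[-1,0]$ and real-analytic on $(0,1]$. The constraint $g\le0$ is active exactly on $[0,1]$.*
3. *Under the Exponential Time Hypothesis, there is a quadratically constrained regular problem for which evaluation is impossible in time $2^{o(k/\ln k)}$, even when $t$ has at most $k$ bits.*

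By (2), a feasible $\epsilon$-optimal control determines $x^*$ within $O(\sqrt\epsilon)$. So the lower bounds apply to any method that produces such a control and can evaluate its trajectory.

In the next result, the only input is the accuracy. We identify a set $L\subseteq\{2,3,\dots\}$ with the unary language $\{0^k:k\in L\}$.

**Theorem 2** *For every unary language $L$ in PSPACE, there are integers $n_0,\kappa\ge2$ and a regular problem such that*

$$
x_1^*(1)=\alpha_L:=\sum_{k\in L}2^{-n_0k^\kappa}.
$$

*There are also two regular problems whose optimal values differ by $c_1+c_2\alpha_L$, with $c_1,c_2$ rational and $c_2>0$. The optimal values of all regular problems are computable in polynomial time if and only if every unary language in PSPACE belongs to P.*

The last condition is equivalent to E = ESPACE [6]. The optimal controls we construct are bounded, so the boundedness requirements of [10] can be met by adding large, inactive balls.

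## 3 Upper complexity bound

**Lemma 1** *For a fixed regular problem, $P^*$ and $x^*(t)$ can be computed within $2^{-k}$ in space $O(k^2)$, and also in time $2^{O(k)}$, apart from the cost of rounding $t$.*

**Proof:**
Fix an integer $W>J(\bar u)+1$, and take a time grid of step $h=2^{-12j}$. Consider controls that are constant on each cell, have coordinates in $h\mathbb Z$, and satisfy $J(u)\le W$. Their trajectories are uniformly bounded and uniformly Hölder continuous with exponent $1/2$. Hence the Euler iterates $\xi_i$, rounded to multiples of $h^2$ at each step, are within $O(h^{1/2})$ of the trajectory on the corresponding cells.

Call such a control *accepted* if $g(\xi_i)\le-h^{1/3}$ for all $i$. Since $g$ is locally Lipschitz, accepted controls are feasible for small $h$.

The control $(1-h^{1/4})u^*+h^{1/4}\bar u$ has cost $P^*+O(h^{1/4})$ and satisfies $g\le-ch^{1/4}$ for some constant $c>0$. Average it over the cells and round the values. This increases its cost by at most $O(h)$ and changes its trajectory by $O(h^{1/2})$. For small $h$, the result is accepted.

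Thus a cheapest accepted control gives $P^*$ within $O(h^{1/4})$ and, by (2), gives $x^*$ within $O(h^{1/8})$. It suffices to take $j=O(k)$.

Accepted controls are paths in a graph whose vertices have $O(j)$ bits. A vertex records the time, the current iterate, the accumulated cost and the iterate at the grid point nearest to $t$. Graph search gives the time bound, and Savitch's theorem [21] gives the space bound. □

This proves the first item of Theorem 1.

## 4 Cascades of linear equations

**Definition 1** *A cascade is a sequence of vector functions $Y_0,\dots,Y_\ell$ on $(0,1]$, with $Y_0=(1,t)$. Each $Y_i$ is obtained by appending to $Y_{i-1}$ the result of one of the operations below. In them, $a$, $b$ and the entries of $\Omega$ are rational linear combinations of the components of $Y_{i-1}$.*

- **(P)** *The product $ab$.*
- **(S)** *The function $a_+^2$.*
- **(D)** *The solution $y$ of the system $a\dot y=\Omega y$ with rational $y(1)$. We require that, for some $\nu$, $1/a(t)=O(t^{-\nu})$ and the transition matrix from $t$ to $s$ satisfies $\Phi(s,t)=O(s^{-\nu})$ for $0<s\le t\le1$.*

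*A signal is a rational linear combination of the components of a cascade. It is smooth if it can be obtained without (S).*

By induction, signals have locally Lipschitz derivatives and rational values at $t=1$, and smooth signals are real-analytic. Moreover, there is an integer $\nu\ge1$ for which the bounds in (D) hold and the following functions are $O(t^{-\nu})$ almost everywhere: all components, their first two derivatives, and the third derivatives of the components produced by (D). We call such a $\nu$ an *order* of the cascade.

We also view signals as functions of $\tau=1/t\in[1,\infty)$, and write $f'=df/d\tau=-t^2\dot f$. Thus (D) includes linear systems in $\tau$ whose forward transition matrices grow at most polynomially.

**Lemma 2** *Signals form a ring closed under $f\mapsto\int_1^\tau f$, and so do smooth signals. If $f$ is a smooth signal, then so are:*

1. *the derivative $f'$;*
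2. *the function $1/f$, if $|f|\ge c\tau^{-p}$ for some $c>0$ and $p$;*
3. *the functions $\sin f$, $\cos f$ and $\arctan f$, if $f(1)=0$.*

**Proof:**
Cascades can be concatenated, which gives the ring property. The integral is obtained from $y_1'=fy_2$, $y_2'=0$.

If $f'$ is a smooth signal, then $1/f$ is obtained from $fy'=-f'y$. Item 1 now follows by induction along the cascade. For (P), use the product rule. For (D), the derivative of $a$ is already a smooth signal, hence so are $1/a$ and $\Omega y/a$. This also proves item 2.

Finally, $(\cos f,\sin f)$ solves a skew-symmetric system with coefficient $f'$, and $\arctan f=\int_1^\tau f'/(1+f^2)$. □

Let $T\subseteq[1,\infty)$. A function $F$ is *approximable on $T$* if, for every $p$, some smooth signal $f$ satisfies $f-F=O(\tau^{-p})$ on $T$.

**Lemma 3** *The functions approximable on $T$ form a ring that contains $\tau$ and $\pi$ and is closed under $\sin$, $\cos$ and $\arctan$. If $F$ is approximable, then so are:*

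1. *$1/F$, provided that $|F|\ge c\tau^{-p}$ on $T$;*
2. *$\lfloor F\rfloor$, provided that $\operatorname{dist}(F,\mathbb Z)\ge c\tau^{-p}$ on $T$.*

*If $F$ and $G\ge1$ are approximable and integer-valued, then $\lfloor F/G\rfloor$ and the indicator of $F\ge0$ are approximable.*

**Proof:**
Approximable functions grow at most polynomially, so they form a ring. An approximant $f$ can be replaced by $f-f(1)\tau^{-p}$, which vanishes at $1$. Since $\sin$, $\cos$ and $\arctan$ are Lipschitz, Lemma 2 gives closure under them. Also, $2\arctan(\tau^p-1)=\pi+O(\tau^{-p})$.

The reciprocal is approximated by $f/(f^2+\tau^{-p'})$, with $f$ sufficiently accurate and $p'$ sufficiently large. For the integer part, use

$$
\lfloor F\rfloor=F-\frac12+\frac1\pi\arctan\frac{\cos\pi F}{\sin\pi F}.
$$

For integers $F$ and $G\ge1$, the number $(F+\frac12)/G$ has integer part $\lfloor F/G\rfloor$ and is at distance at least $1/(2G)$ from $\mathbb Z$. The indicator of $F\ge0$ equals $1+\lfloor F/(F^2+1)\rfloor$. □

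## 5 Exact convexification technique

A cascade for a signal $f$ is *normal* if its last operation is the product $f\cdot1$ and if, in each operation (D), $ta$ and the entries of $t\Omega$ are also rational linear combinations of earlier components. Any cascade can be made normal by inserting products.

**Theorem 3** *Let the signal $f$ have a normal cascade with $\ell$ operations and order $\nu$, and put $q=2^\ell(5\nu+4)$. There are rational numbers $c,c'>0$ and two regular problems $\mathcal P_+$, $\mathcal P_-$ with the following properties.*

1. *There is a state coordinate $w_0$, whose derivative is a control coordinate, such that both optimal trajectories have $w_0^*(t)=c\,t^qf(t)$ on $(0,1]$ and $w_0^*=0$ on $[-1,0]$.*
2. *If $f(1)=0$, then $P_+^*-P_-^*=c'\int_0^1t^qf(t)\,dt$.*
3. *The optimal controls are Lipschitz continuous and constant on $[-1,0]$. The constraint is active exactly on $[0,1]$.*
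4. *If the cascade does not use (S), the problems are quadratically constrained and their optimal controls are real-analytic on $(0,1]$.*

The rest of this section is the proof.

### 5.1 Scaling the cascade

Let $\eta\in(0,1]$ be a small rational number, to be fixed at the end. All constants in $O(\cdot)$ in this section are independent of $\eta$. Put

$$
p=5\nu+4,\qquad \rho_i(t)=(\eta t^p)^{2^i},\qquad Z_i^*=\rho_iY_i,\qquad i=0,\dots,\ell.
$$

Thus $\rho_i=\rho_{i-1}^2$, and the first component of $Z_i^*$ is $\rho_i$.

Introduce a vector variable $Z_i$ for each *level* $i$. At level $0$, impose

$$
t\dot Z_0-\operatorname{diag}(p,p+1)Z_0=0. \tag{3}
$$

At level $i\ge1$, impose on each component inherited from $Y_{i-1}$ the equation

$$
Z_{i,j}-Z_{i-1,1}Z_{i-1,j}=0. \tag{4}
$$

For a linear combination $a$ of the components of $Y_{i-1}$, let $[a]$ denote the same combination of the components of $Z_{i-1}$. According to the operation, impose on the new part of $Z_i$ either

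$$
Z_i^{\rm new}-[a][b]=0\qquad\text{or}\qquad Z_i^{\rm new}-[a]_+^2=0, \tag{5}
$$

or

$$
[ta]\,\dot Z_i^{\rm new}-\big([t\Omega]+2^ip\,[a]I\big)Z_i^{\rm new}=0. \tag{6}
$$

The functions $Z_i^*$ satisfy (3)–(6).

Collect in $v$ the variables defined by (3) and (6), and in $w$ those defined by (4) and (5). Let $w_0$ be the new variable of the last level, and put $z=(w,v,\dot v)$. We write the scalar equations (3)–(6) as $E_j(t,z)=0$.

The functions $E_j$ do not depend on $\eta$ and have globally Lipschitz gradients. Hence we can fix a rational $\gamma>0$, independent of $\eta$, such that

$$
t^2+\|z\|^2+\sum_j\lambda_jE_j(t,z)\quad\text{is convex in }(t,z)\text{ whenever all }|\lambda_j|\le\gamma. \tag{7}
$$

Let $z^*$ correspond to the functions $Z_i^*$. By the definition of order,

$$
\text{the level-}i\text{ components of }z^*,\ \dot z^*,\ \ddot z^*\text{ are }O(\rho_it^{-\nu-3}). \tag{8}
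$$

Extend $z^*$ by zero to $[-1,0]$. Then $\dot z^*$ is Lipschitz continuous, and $z^*,\dot z^*,\ddot z^*$ are $O(\eta)$. The vector $z^*(1)$ is rational.

### 5.2 The control problems

The state consists of $z$, two scalars $r_1,r_2$, and an uncontrolled clock $(1,t,\theta)$ with $\dot\theta=2t$. The control is

$$
u=(\dot w,\ddot v,\dot r_1,\dot r_2).
$$

This is a linear time-invariant system. At time $-1$, set $z=0$, $r_1=r_2=-2$ and the clock to $(1,-1,1)$. Then $\theta=t^2$ along every trajectory.

Problem $\mathcal P_\pm$ has the constraint $g=\max\{g_1,g_2\}\le0$, where

$$
\begin{aligned}
g_1&=t^2+\|z\|^2+\gamma\sum_j|E_j(t,z)|+\big(\|z-z^*(1)\|_1+t-1\big)_++2t-\tfrac32\theta-r_1,\\
g_2&=\pm\eta w_0+2t-\tfrac12\theta-r_2.
\end{aligned}
$$

Expand the absolute values and the outer positive part as maxima. By (7), $g$ is then a maximum of convex functions of the form required in Assumption 1. Without (S), they are quadratic polynomials.

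Our candidate solution $u^*$ corresponds to $z^*$ and

$$
r_1^*=\psi+\|z^*\|^2,\qquad r_2^*=\psi\pm\eta w_0^*,\qquad \psi(t)=2t-\tfrac12t_+^2.
$$

For small $\eta$ we have $\|\dot z^*\|_1\le1$, so $\|z^*(t)-z^*(1)\|_1\le1-t$. Consequently,

$$
g_1=g_2=-\tfrac12(\min\{t,0\})^2
$$

along the candidate. Adding $t+1$ to both $r_1^*$ and $r_2^*$ gives a trajectory with $g\le-\frac12$ everywhere. Thus both problems are regular.

Put $\sigma_1=-\ddot r_1^*$ and $\sigma_2=-\ddot r_2^*$. These functions vanish for $t<0$ and equal $1+O(\eta)$ for $t>0$. The numbers $\dot r_1^*(1)$ and $\dot r_2^*(1)$ also equal $1+O(\eta)$.

### 5.3 Constructing the multipliers

Let $e_0$ be the coordinate vector of $w_0$. On $(0,1]$, define

$$
h=2\sigma_1z^*\pm\eta\sigma_2e_0-(\ddot w^*,\,0,\,\dddot v^*).
$$

**Lemma 4** *There are measurable functions $\lambda_j=O(\eta)$ and a Lipschitz vector function $\mu=O(\eta)$ on $[0,1]$, with $\mu(0)=0$, such that almost everywhere*

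$$
h+\sum_j\lambda_j\nabla_zE_j(t,z^*)=(0,\dot\mu,\mu). \tag{9}
$$

**Proof:**
A variable of level $i$ occurs only in its own defining equation or system, and in the equations of level $i+1$. We therefore solve (9) for $i=\ell,\ell-1,\dots,0$.

Suppose that the multipliers of level $i+1$ have been chosen and are $O(\eta)$. For $i=\ell$ there are none. Let $G$ be the level-$i$ part of $h$ plus their contribution to (9). By (8), the derivatives of the level-$(i+1)$ equations with respect to $Z_i$ are $O(\rho_it^{-\nu-3})$. Hence

$$
G=O(\rho_it^{-\nu-3}), \tag{10}
$$

except for the entry corresponding to $w_0$, which is $O(\eta)$.

For an equation (4) or (5), take as multiplier the negative of the corresponding entry of $G$. It is $O(\eta)$, since $\rho_i\le\eta t^p$.

Now consider a system (3) or (6). With coefficients evaluated along the candidate, write it as $\tilde a(\dot v-Kv)=0$, where $v$ denotes its block of variables. Here $\tilde a=t$ if $i=0$, and $\tilde a=\rho_{i-1}ta$ otherwise. In both cases,

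$$
K=O(t^{-2\nu}),\qquad \rho_i/|\tilde a|=O(\rho_0t^{-\nu-1}). \tag{11}
$$

The transition matrix $\Psi$ of $\dot v=Kv$ satisfies $\Psi(s,t)=O(s^{-\nu})$ for $s\le t$. Indeed, it is a contraction for (3), and it equals $\Phi(s,t)\rho_i(s)/\rho_i(t)$ for (6).

Let $G_v$ and $G_{\dot v}$ be the corresponding parts of $G$. Set

$$
\mu(t)=\int_0^t\Psi(s,t)^T\big(G_v+K^TG_{\dot v}\big)(s)\,ds,\qquad
\lambda=\frac{\mu-G_{\dot v}}{\tilde a}.
$$

By (10) and (11), the integrand is $O(\rho_i(s)s^{-4\nu-3})$. This bound is a positive power of $s$. Thus $\mu=O(\rho_it^{-4\nu-3})$, $\mu(0)=0$, and

$$
\lambda=O(\rho_0t^{-5\nu-4})=O(\eta).
$$

Differentiating the integral gives

$$
G_v-\tilde aK^T\lambda=\dot\mu,\qquad G_{\dot v}+\tilde a\lambda=\mu.
$$

These are the required components of (9). The first identity shows that $\dot\mu$ is bounded. □

### 5.4 Optimality

Let $u$ be any feasible control, and denote differences from the candidate by $\delta$. Since $u^*$ is Lipschitz continuous and constant on $[-1,0]$, integration by parts gives

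$$
\int_{-1}^1\langle u^*,\delta u\rangle dt
=\int_0^1\big(\sigma_1\delta r_1+\sigma_2\delta r_2-\langle\ddot w^*,\delta w\rangle-\langle\dddot v^*,\delta\dot v\rangle\big)dt+\mathcal B, \tag{12}
$$

where $\mathcal B=\langle u^*(1),(\delta w,\delta\dot v,\delta r_1,\delta r_2)(1)\rangle$.

Choose $\eta$ so small that $\sigma_1,\sigma_2\ge\frac12$ on $(0,1)$ and all $|\lambda_j|\le\gamma/2$. On $[0,1]$, feasibility gives $\delta r_2\ge\pm\eta\,\delta w_0$. Together with (7) and $E_j(t,z^*)=0$, it also gives

$$
\delta r_1\ \ge\ \|z\|^2-\|z^*\|^2+\sum_j\frac{\lambda_j}{\sigma_1}E_j(t,z)
\ \ge\ \Big\langle2z^*+\sum_j\frac{\lambda_j}{\sigma_1}\nabla_zE_j(t,z^*),\,\delta z\Big\rangle.
$$

By (9), the integrand on the right of (12) is at least $\frac d{dt}\langle\mu,\delta v\rangle$. So the integral is at least $\langle\mu(1),\delta v(1)\rangle$.

At $t=1$, the positive-part term in $g_1$ equals $\|\delta z(1)\|_1$. Hence

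$$
\delta r_1(1)\ge\|\delta z(1)\|_1+2\langle z^*(1),\delta z(1)\rangle.
$$

The vectors $\mu(1)$, $z^*(1)$, $\dot w^*(1)$ and $\ddot v^*(1)$ are $O(\eta)$. Therefore, for sufficiently small $\eta$,

$$
J(u)-J(u^*)\ge\int_{-1}^1\langle u^*,\delta u\rangle dt\ge(1-O(\eta))\|\delta z(1)\|_1\ge0.
$$

The candidate is optimal. This proves items 1, 3 and 4, with $c=\eta^{2^\ell}$.

The two optimal controls differ only in $\dot r_2$. If $f(1)=0$, then

$$
P_+^*-P_-^*=2\eta\int_0^1(2-t)\dot w_0^*\,dt=2\eta\int_0^1w_0^*\,dt.
$$

This is item 2, with $c'=2\eta c$. □

## 6 Computing with signals

### 6.1 Reduction to a finite memory

A relation on nonnegative integers is $\Delta_0$ if it is definable from $+$, $\times$ and $\le$ by Boolean operations and polynomially bounded quantifiers. We use two known results.

**Fact A** (Cai and Furst [8]). *For every language $L\subseteq\{0,1\}^*$ in PSPACE, there are a deterministic finite automaton, a polynomial $b$ and a polynomial-time computable letter-valued function $F$ with the following property. A word $\mathbf w$ belongs to $L$ if and only if the automaton accepts*

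$$
F(\mathbf w,0)\,F(\mathbf w,1)\cdots F(\mathbf w,2^{b(|\mathbf w|)}-1).
$$

**Fact B** ([22]; see [13, Chapter V, §2]). *Every relation decidable by a multitape Turing machine in time linear in the binary length of its arguments is $\Delta_0$.*

**Definition 2** *A set $S\subseteq\{2,3,\dots\}$ is serial if there are an integer $d\ge1$, a deterministic finite automaton and a letter-valued function $\Lambda(M,y_1,\dots,y_d)$ such that:*

1. *each level set of $\Lambda$ is defined by a Boolean combination of polynomial inequalities with integer coefficients;*
2. *an integer $M\ge2$ belongs to $S$ if and only if the automaton accepts the word formed by the letters $\Lambda(M,y)$, $y\in\{0,\dots,M-1\}^d$, in lexicographic order.*

**Lemma 5** *Let $\tilde F(M,j)$ be a letter-valued function with $\Delta_0$ level sets. The set of $M\ge2$ for which a given finite automaton accepts $\tilde F(M,0)\cdots\tilde F(M,M-1)$ is serial.*

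**Proof:**
For $j<M$, all quantifiers in the formulas for the level sets can be given a common range $[0,M^a)$, with the original bounds moved into the formulas. Put the formulas in prenex form and replace each quantified variable by its $a$ digits in base $M$. After adding dummy variables, every formula has $d-1$ quantifiers, over $y_2,\dots,y_d\in[0,M)$. Put $y_1=j$.

Let $\Lambda(M,y)$ list the truth values of the quantifier-free parts and of the conditions $y_i=M-1$. A finite automaton can keep the running conjunction or disjunction for every quantifier of every formula. The conditions $y_i=M-1$ tell it when a loop ends. After each block with fixed $y_1$, it knows $\tilde F(M,y_1)$ and makes one step of the given automaton. □

For a binary word $\mathbf w$ of length $k\ge2$ and numerical value $\operatorname{val}(\mathbf w)$, put

$$
M_\kappa(\mathbf w)=2^{k^\kappa}+\operatorname{val}(\mathbf w).
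$$

This encoding is injective for $\kappa\ge2$.

**Lemma 6** *For every $L$ in PSPACE, there is $\kappa\ge2$ such that $\{M_\kappa(\mathbf w):\mathbf w\in L,\ |\mathbf w|\ge2\}$ is serial.*

**Proof:**
Apply Fact A. Choose $\kappa$ such that $b(k)\le k^\kappa$ for $k\ge2$ and the letters for a word of length $k$ are computable in time $O(k^\kappa)$. Add a blank letter, which changes no state, and a letter that forces rejection.

If $M=M_\kappa(\mathbf w)$, let $\tilde F(M,j)=F(\mathbf w,j)$ for $j<2^{b(|\mathbf w|)}$, and let it be blank for larger $j$. If $M$ is not a code, use the rejecting letter.

In linear time one can count the digits of $M$, recover $k$ and $\mathbf w$, and compute $\tilde F(M,j)$. Fact B and Lemma 5 now apply. □

### 6.2 Running the automaton by a linear equation

**Lemma 7** *For every serial set $S$, there is a smooth signal $\beta$ such that*

$$
\max_{M+1/M\le\tau\le M+1}|\beta(\tau)-\mathbf 1_S(M)|\to0\qquad\text{as }M\to\infty.
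$$

**Proof:**
Put $D=d+2$ and define

$$
M=\lfloor\tau\rfloor,\qquad N=\lfloor\tau^D\rfloor,\qquad R=N-M^D.
$$

The integer $N$ determines $M$ and $R$. As $\tau$ runs through $[M,M+1)$, the counter $R$ takes the values $0,1,2,\dots$ in turn. It reaches $M^d$ before $\tau=M+1/M$.

*The maps.* Take two copies of the states of the automaton, numbered $0$ and $1$. For $R<M^d$, let $y$ be the base-$M$ digits of $R$, and call $\Lambda(M,y)$ the current letter. Associate with $N$ the following map of the doubled state set.

- If $R=0$, send every state to the successor of the initial state under the current letter, in copy $0$.
- If $0<R<M^d$, fix the states of copy $R\bmod2$. Send each state of the other copy to its successor under the current letter, in copy $R\bmod2$.
- If $R\ge M^d$, use the identity.

Let $\Pi(N)$ be the column-stochastic matrix of this map. It satisfies $\Pi(N)^2=\Pi(N)$ and belongs to a fixed finite list $\{\Pi_j\}$. Applying the maps for $R=0,\dots,M^d-1$ sends every probability vector to the point mass at the final state of the automaton.

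*The coefficients.* Let $T$ be the set of $\tau$ for which the fractional part of $\tau^D$ lies in $[\frac14,\frac34]$. On $T$ we have $\operatorname{dist}(\tau,\mathbb Z)\ge c\tau^{1-D}$. By Lemma 3, the functions $M$, $N$, $R$, and the digits and parity of $R$ are approximable on $T$. So is the indicator of $\Pi(N)=\Pi_j$. Let the smooth signal $f_j$ approximate this indicator within $O(\tau^{-D-1})$ on $T$.

Let $T_1\subset T$ correspond to fractional parts in $[\frac25,\frac35]$. The function

$$
\lfloor\tau^D-\tfrac13\rfloor-\lfloor\tau^D-\tfrac23\rfloor
$$

equals $1$ on $T_1$ and $0$ outside $T$. It is approximable on the union of these two sets. Let the smooth signal $f_0$ approximate it there within $O(\tau^{-D-1})$.

The function $\zeta(a)=2a^2/(1+a^4)$ is Lipschitz, takes values in $[0,1]$, and fixes $0$ and $1$. It maps smooth signals to smooth signals. Consider

$$
\mathbf p'=\tau^D\zeta(f_0)\sum_j\zeta(f_j)(\Pi_j-I)\,\mathbf p, \tag{13}
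$$

starting from a point mass at $\tau=1$. Its coefficient matrix is a Markov generator, so its forward transition matrices are column-stochastic. Hence (13) is an operation (D), and the components of $\mathbf p$ are smooth signals.

*The error.* The coefficient matrix of (13) differs from

$$
\tau^D\zeta(f_0)(\Pi(N)-I) \tag{14}
$$

by $O(1/\tau)$, both on $T$ and outside it. Both evolutions are nonexpansive in the $\ell_1$-norm. Started from the same probability vector at $\tau=M$, they therefore differ by $O(1/M)$ on $[M,M+1]$.

Since $\Pi(N)$ is idempotent, the transition matrix of (14) over the interval with a fixed $N$ is

$$
\Pi(N)+e^{-A_N}(I-\Pi(N)),\qquad A_N=\int\tau^D\zeta(f_0)\,d\tau.
$$

We have $\tau^Dd\tau=(\tau/D)\,d(\tau^D)$, and $\zeta(f_0)\ge\frac12$ on $T_1$ for large $\tau$. Thus $A_N\ge M/(10D)$. The total error in applying the first $M^d$ maps is at most $2M^de^{-M/(10D)}$, and afterwards (14) is zero until $\tau=M+1$.

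It remains to take for $\beta$ the sum of the components of $\mathbf p$ over the accepting states of both copies. □

## 7 Lower complexity bounds

### 7.1 The optimal trajectory

**Proof of Theorem 1, items 2 and 3:**
Let $S$ be serial. Apply Theorem 3 to the signal of Lemma 7, and take $\mathcal P_+$. This problem is regular and quadratically constrained, and its solution has the stated smoothness. At the rational times $t_M=1/(M+\frac12)$,

$$
w_0^*(t_M)=c\,t_M^q\big(\mathbf 1_S(M)+o(1)\big).
$$

Apart from finitely many values of $M$, which can be tabulated, one evaluation with $k=O(\ln M)$ decides whether $M\in S$.

For item 2, obtain $S$ by applying Lemma 6 to a PSPACE-complete language. The code $M_\kappa(\mathbf w)$ has polynomial length and is computable in polynomial time.

For item 3, encode a 3-CNF formula with $m$ clauses by an integer $M\ge2^{3m}$ with $O(m\ln m)$ bits. Assignments are then represented by integers $j<M$. Whether $j$ satisfies a specified clause can be checked in linear time. By Fact B and one bounded universal quantifier, the relation "$j$ satisfies $M$" is $\Delta_0$. By Lemma 5, the codes of satisfiable formulas form a serial set.

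Evaluation in time $2^{o(k/\ln k)}$ would now decide satisfiability in time $2^{o(m)}$. The Exponential Time Hypothesis excludes this, by the sparsification lemma [14, 15]. □

### 7.2 The optimal value

To store all the answers in one number, each answer must contribute an exactly known amount. This is where operation (S) is used.

**Proof of Theorem 2:**
By Lemma 6, the set $S=\{2^{k^\kappa}:k\in L\}$ is serial for some $\kappa\ge2$. Let $\beta$ be its signal from Lemma 7. The function

$$
\chi(a)=8\big[(a-\tfrac14)_+^2-2(a-\tfrac12)_+^2+(a-\tfrac34)_+^2\big]
$$

equals $0$ for $a\le\frac14$ and $1$ for $a\ge\frac34$. It maps signals to signals.

The smooth signal $\phi=4(\tau-1)\arctan(\tau^2-1)$ increases strictly from zero and equals $2\pi(\tau-1)+O(1/\tau)$. Define

$$
I_M=\big\{\tau:\ \tfrac\pi2\le\phi(\tau)-2\pi(M-1)\le\tfrac{3\pi}2\big\},\qquad M\ge1.
$$

The endpoints of $I_M$ are $M+\frac14+o(1)$ and $M+\frac34+o(1)$. Hence there is $M_0$ such that $\chi(\beta)=\mathbf 1_S(M)$ on $I_M$ for all $M\ge M_0$.

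Since $a_+^3=a\cdot a_+^2$, the functions

$$
\varpi_+=\tfrac34\phi'(-\cos\phi)_+^3,\qquad
\varpi_-=\tfrac34\phi'(\cos\phi)_+^3,\qquad
\Sigma=\tfrac12+\int_1^\tau\varpi_-
$$

are signals. The function $\varpi_+$ vanishes outside the intervals $I_M$ and has integral $1$ on each of them. The function $\varpi_-$ vanishes on these intervals. Its integral is $\frac12$ before $I_1$ and $1$ between consecutive intervals. Therefore $\Sigma=M$ on $I_M$, and $\tau/\Sigma$ lies between two positive constants.

For a positive integer $n_0$, the function $H=(\tau/\Sigma)^{n_0}$ solves

$$
\Sigma H'=n_0(\Sigma/\tau-\varpi_-)H,\qquad H(1)=2^{n_0}.
$$

The transition factors of this equation are bounded, so $H$ is a signal. Put

$$
f=\chi(\Sigma-M_0+1)\,\chi(\beta)\,\varpi_+H.
$$

The integer $n_0$ enters the cascade for $f$ only through a coefficient and an initial value. It changes the constants in the growth bounds, but not their exponents. Thus the length and order of a normal cascade for $f$, and the exponent $q$ of Theorem 3, can be chosen independently of $n_0$.

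Now set $n_0=q+2$. Then $f(1)=0$ and

$$
\int_0^1t^qf\,dt=\int_1^\infty\tau^{-n_0}f\,d\tau=\sum_{M\in S,\ M\ge M_0}M^{-n_0}=\alpha_L-a_0,
$$

where $a_0$ is rational. Item 2 of Theorem 3 gives the required pair of optimal values. Next, add to $\mathcal P_+$ a state $x_1$ with $\dot x_1=w_0/c$ and $x_1(-1)=a_0$. This does not change the optimal control, and $x_1^*(1)=\alpha_L$.

Suppose that all optimal values of regular problems are computable in polynomial time. Then so is $\alpha_L$. For $k\ge2$, the number $2^{n_0k^\kappa}\alpha_L$ is within $1/8$ of an integer, and this integer is odd exactly when $k\in L$. Hence $L$ is in P.

Conversely, suppose that all unary languages in PSPACE belong to P. Fix a regular problem. Consider the pairs $(k,i)$ for which bit $i$ of the approximation of $P^*$ computed in Lemma 1 equals $1$. Under the standard pairing function, they form a unary language in PSPACE. This language is in P, so the approximation can be produced bit by bit in polynomial time. □

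## 8 Discretization by piecewise polynomials

For the usual representations of controls, a lower bound needs no complexity assumption. Define the *size* of a piecewise polynomial control as the sum, over its pieces, of the degree plus one. The knots are arbitrary.

**Theorem 4** *There are a quadratically constrained regular problem and constants $C,q>0$ such that every feasible piecewise polynomial control of size $N$ satisfies*

$$
J(u)-P^*\ge CN^{-2q}.
$$

**Proof:**
Apply Theorem 3 to $f=\sin(\tau-1)$. For a control of size $N$, the coordinate $w_0$ has fewer than $N$ knots and at most $N$ sign changes inside its pieces. Consider the first $2N$ open periods of $\sin(\tau-1)$. One of them contains neither a knot nor a sign change of $w_0$.

In this period, $w_0^*=c\tau^{-q}\sin(\tau-1)$ takes both a positive and a negative value of magnitude at least $c(1+4\pi N)^{-q}$. Hence

$$
\sqrt2\,\|u-u^*\|_{L^2}\ge\max_t|w_0(t)-w_0^*(t)|\ge c(1+4\pi N)^{-q}.
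$$

The result follows from (2). □

Thus placing a knot at the only junction, grading the mesh and raising the degrees need not give exponential convergence.

These are worst-case results, and we have not tried to minimize the dimension. On the boundary arc, many constraints are active and their gradients are linearly dependent. Our lower bounds therefore do not cover problems satisfying a linear independence condition. They also do not cover polyhedral constraints or a single smooth constraint. Finally, when $L$ is not in P, Theorem 2 shows that at least one of two optimal values is not computable in polynomial time, but it does not say which.
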